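# Online Pandora's Box over Matroids: The Threshold Is e/(e−1)

Claude

*Autonomous unpublished manuscript*

In Pandora's Box, a searcher pays to open boxes and then selects a basis of a rank-$k$ matroid among them. The objective is the opening cost plus the selected values. Gergatsouli and Tzamos studied this search when it is repeated on adversarial inputs. They obtained factors $9.22$, $O(1)$ and $O(\log k)$ against the best fixed order with a stopping rule, and asked which factors remain necessary when computation is free.

We show that the answer is exactly $e/(e-1)$. The upper bound holds for every matroid, with bandit feedback and an additive term independent of the horizon. It also holds against a benchmark that can be $\Omega(k)$ times cheaper than theirs and that contains all Weitzman and Gittins index policies. The main tool is an optimal ski rental theorem for matroids. We also show that computation matters far more against this benchmark: efficient learners that commit to an order lose an almost polynomial factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

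## 1 Introduction

Weitzman's Pandora's Box problem [Wei79] models search with costly information. Each of $n$ boxes hides a value that can be seen for a fee, and the searcher wants a cheap feasible selection at a small total fee. For independent values an index policy is optimal, even when the selection must be a matroid basis such as a spanning tree [KWW16, Sin18].

For correlated or adversarial values, the best fully adaptive policy cannot be learned. Chawla et al. [CGT+20] therefore proposed, following [HR08], to compete with the policies that are optimal in the independent case. They used *partially-adaptive* strategies, which fix an order and stop by an arbitrary rule. Gergatsouli and Tzamos [GT22] carried this benchmark to online learning. They left open whether their approximation factors are necessary for information-theoretic reasons.

For matroids there is a second issue. The optimal index policy follows a fixed order, but it *skips* every box spanned by the boxes it has already selected. A partially-adaptive strategy cannot skip, and this can cost a factor $\Omega(k)$ even for independent values (Proposition 2.1). The existing guarantees therefore do not cover the policies that motivated the benchmark.

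We address both issues with *skip-adaptive* strategies. These fix an order, select boxes along the way by an arbitrary rule, and skip whatever the selected boxes span.

### 1.1 Our Results

Throughout, $\rho=e/(e-1)\approx1.582$.

**Theorem 1.1.** *Suppose that opening costs are $1$.*

1. *For every matroid there is a learner that sees only the boxes it opens and, on every input sequence, has expected total cost at most*
$$\rho\cdot\mathrm{OPT}+16\,n^4\ln n ,$$
*where $\mathrm{OPT}$ is the total cost of the best skip-adaptive strategy in hindsight.*
2. *For every $k$ and every $\alpha<\rho$, no learner is $\alpha$-approximate no regret for selecting $k$ out of sufficiently many boxes. This holds with full information, against partially-adaptive index policies.*

The upper bound has three steps.

1. We relax the benchmark so that it knows all the values when it selects. Only its order then remains to be learned.
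2. We give a polynomial-time rule that, for any order and any values, is within a factor $\rho$ of this clairvoyant benchmark (Section 3). This is the main technical result.
3. We learn the order by exponential weights, with **full information** (Section 4) or **bandit** feedback (Section 5).

The same proof handles general opening costs and boxes inspected in several stages. For a family $\Pi$ of candidate orders, the running time per round is $|\Pi|\cdot\mathrm{poly}(n)$. It is thus exponential when all orders are allowed.

Section 6 gives two obstacles to polynomial time, both for spanning trees in series-parallel graphs.

- Learners that commit to an order in each round cannot achieve $2^{\log^{1-\delta}n}$ for any $\delta>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- Any learner with factor $n^{o(1)}$ would learn disjunctions at noise rates far beyond known algorithms. This is a reduction from an open problem. We do not prove NP-hardness for unrestricted learners.

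### 1.2 Comparison with Previous Work

The algorithms of [GT22] are efficient and compete with partially-adaptive strategies. For that benchmark, the offline factor for one box has since been improved to $4.428$ [GT23] and then to $4$ [BHZ25]. The factor $4$ is also known for $k$ boxes with values in $\{0,\infty\}$ [SXZ27]. Improving on it is NP-hard [FLT04]. None of these results concerns a benchmark that skips boxes.

Chawla et al. [CGT+20] give a $\rho$-competitive *stopping* rule, by extending randomized ski rental [KMMO94] to decreasing purchase prices. Combined with exponential weights, it already yields the factor $\rho$ against partially-adaptive strategies. That rule makes a single decision, whereas a skip-adaptive benchmark makes $k$ decisions that interact through the matroid. Theorem 3.1 shows that the constant does not grow.

Gatmiry et al. [GKSW24] prove that exact regret is linear on adversarial inputs, so some multiplicative loss is necessary. Theorem 4.2 determines that loss. It combines the hard distribution for ski rental with the classical bisection adversary for thresholds [Lit88].

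### 1.3 Related Work

Our rule uses the exponential density of [KMMO94]. It also uses water-filling with a random threshold, as in the submodular ski rental of Wang and Wong [WW16]; see also [HJP+24]. There, purchase prices come from a fixed submodular function. Here, they depend on when a box is skipped and on values that may never be seen.

Our bandit learner is label-efficient prediction [CLS05], and paying to open all boxes is the exploration step of [GT22]. For an unknown product distribution, exact no-regret learning is possible [GKSW24, AGNZ23, HG26]. Section 6 embeds sleeping experts [KNS10] in a matroid. Kanade and Steinke [KS14] earlier related that problem to agnostic learning.

## 2 Preliminaries

An oblivious adversary fixes the inputs for $T$ rounds. Let $\mathcal A(t)$ be the learner's cost in round $t$, and let $\mathrm{OPT}$ be the smallest total cost of a benchmark strategy. The **average $\alpha$-regret** is
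$$\frac1T\Big(\mathbb E\sum_{t=1}^T\mathcal A(t)-\alpha\,\mathrm{OPT}\Big).$$
A learner is **$\alpha$-approximate no regret** if this is at most $o(1)$, uniformly over input sequences.

### 2.1 Problem Definitions

The set $E$ of $n$ boxes carries a loopless matroid with rank function $r$ and rank $k\ge1$. Opening box $i$ costs $c_i>0$. We write $C=\sum_ic_i$ and $c_{\min}=\min_ic_i$.

A *scenario* is a vector $v\in[0,\infty]^E$ in which some basis has finite value. The searcher opens boxes one at a time and selects a basis $B$ of opened boxes. It pays the opening costs plus $v(B)=\sum_{i\in B}v_i$.

By the greedy algorithm, the cheapest basis contained in $S\subseteq E$ has value
$$\int_0^\infty\big(k-r(\{i\in S:v_i\le x\})\big)\,dx. \tag{1}$$
For $S=E$ we denote this value by $\mathrm{MB}(v)$.

**Benchmarks.**

- A **partially-adaptive (PA)** strategy opens boxes in a fixed order, stops by an arbitrary rule, and then selects a basis.
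- A **skip-adaptive (SA)** strategy goes through a fixed order and maintains an independent set of selected boxes. It skips the next box if this set spans it, and opens it otherwise. At any time it may select opened boxes, by an arbitrary rule. It must end with a basis.
- An **index policy** gives box $i$ a key, equal to a fixed number $\sigma_i$ while it is closed and to $v_i$ once it is open. It repeatedly takes the box of smallest key among those not spanned by the selected boxes, with fixed tie-breaking. It opens that box if it is closed and selects it otherwise.

PA strategies and index policies are both skip-adaptive. For independent values, the index policy with reservation values defined by $\mathbb E(\sigma_i-v_i)_+=c_i$ is optimal among all adaptive policies [Wei79, KWW16, Sin18].

**Proposition 2.1.** *For every $k\ge2$ there is a partition matroid of rank $k$, with unit costs and independent values, on which an SA strategy has expected cost at most $3k$ and every PA strategy has expected cost at least $k^2/26$.*

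The proof is in Appendix A.

### 2.2 Scenario-aware Relaxation

To cover boxes with several stages later on, we work with *schedules*. A schedule $\pi$ is a sequence of steps $j=1,\dots,m$, where step $j$ belongs to a box $i_j$ and costs $a_j>0$. Every box has at least one step. A box is *opened*, and its value is seen, once all its steps have been executed. An ordinary order is a schedule with one step per box.

For a basis $B$, let $B_j$ be the set of boxes of $B$ whose last step is among $1,\dots,j$. Define
$$J(B)=\{j:\ i_j\in\operatorname{span}(B_{j-1})\},\qquad \mathrm{SSA}(\pi,v)=\min_B\Big(v(B)+\sum_{j\notin J(B)}a_j\Big).$$
This is the cost of a *scenario-aware* SA strategy, which knows $v$ and selects each box of its basis as soon as it is opened.

An SA strategy that follows $\pi$ and ends with $B$ can skip only steps in $J(B)$. Its cost is therefore at least $\mathrm{SSA}(\pi,v)$.

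## 3 Ski Rental on a Matroid

**Theorem 3.1.** *There is a randomized rule that follows a given schedule, uses only the values it observes, and needs polynomially many arithmetic operations and rank queries. On every scenario, its expected cost $\mathrm{Skip}(\pi,v)$ satisfies*
$$\mathrm{Skip}(\pi,v)\le\rho\,\mathrm{SSA}(\pi,v)-(\rho-1)a_1, \tag{2}$$
$$\mathrm{MB}(v)\le\mathrm{Skip}(\pi,v)\le\mathrm{MB}(v)+\rho\sum_ja_j. \tag{3}$$

### 3.1 The Rule

Suppose that box $i$ is spanned by known boxes of value at most $\theta$. Then we can leave it closed and treat its value as $0$, at an eventual loss of at most $\theta$. In ski rental terms, this *buys* the box at price $\theta$, while the opening cost is the rent. A purchase can also lower the prices of later boxes.

We consider a continuum of searchers indexed by $u\in(0,1]$. The rent of each step is spent on buying the box for as many searchers as possible, starting from the smallest $u$. The rule imitates one searcher chosen at random.

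Formally, we define flats $F_j(u,x)$ for $u\in(0,1]$ and $x\in[0,\infty)$. The flat $F_j(u,x)$ is the span of the boxes that searcher $u$ treats as having value at most $x$ after step $j$. Start with $F_0(u,x)=\emptyset$. For $j=1,\dots,m$, put
$$\theta_j(u)=\int_0^\infty\mathbf 1\{i_j\notin F_{j-1}(u,x)\}\,dx,\qquad y_j=\max\Big\{y\in[0,1]:\int_0^y\theta_j(u)\,du\le a_j\Big\}.$$
Set $F_j(u,x)=\operatorname{span}(F_{j-1}(u,x)\cup\{i_j\})$ if either

- $u\le y_j$, or
- $j$ is the last step of box $i_j$ and $v_{i_j}\le x$.

Otherwise set $F_j(u,x)=F_{j-1}(u,x)$.

The flats grow with $x$ and shrink with $u$. Hence the price $\theta_j$ is a nondecreasing step function, possibly infinite. The maximum defining $y_j$ exists by monotone convergence.

The rule draws $\lambda\in(0,1]$ with density $p(u)=e^u/(e-1)$ and **skips step $j$ exactly when $\lambda\le y_j$**. The definitions above mention values that the rule never sees, so we first check that it can be carried out.

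> **Algorithm 1: the skipping rule.**
>
> 1. Draw $\lambda$ with density $p$. Set the level $h_i=0$ for every box $i$.
> 2. For each step $j$ whose box $i=i_j$ has not been abandoned:
>    - For $u\in(0,\lambda]$, let $\theta(u)$ be the least $x\ge0$ such that $i$ is spanned by the boxes of level at least $u$ together with the opened boxes of value at most $x$. If no finite $x$ works, let $\theta(u)=\infty$.
>    - Set $h_i$ to the largest $y\le\lambda$ with $\int_0^y\theta(u)\,du\le a_j$.
>    - If $h_i=\lambda$, abandon box $i$. Otherwise execute the step.
> 3. Select the cheapest basis among the opened boxes.

**Lemma 3.2.** *Algorithm 1 executes step $j$ if and only if $\lambda>y_j$. With probability one, it abandons only boxes spanned by previously opened boxes of finite value.*

*Proof.* We show by induction that after step $j$, the level $h_i$ is the largest value of $\min(\lambda,y_l)$ over steps $l\le j$ of box $i$, or $0$ if there are none.

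Assume this before step $j$, and let $u\le\lambda$. Then $F_{j-1}(u,x)$ is spanned by the boxes of level at least $u$, together with the boxes of value at most $x$ whose last step has passed. If a box of the second kind was not opened, then it was abandoned and has level $\lambda\ge u$. Its value is therefore irrelevant, and $\theta=\theta_j$ on $(0,\lambda]$.

If $i_j$ has not been abandoned, its new level is thus $\min(\lambda,y_j)$. This is at least its old level, because $\theta_j$ vanishes up to the old level. If $i_j$ was abandoned earlier, then $\theta_j=0$ on $(0,\lambda]$, so $y_j\ge\lambda$ and no update is needed. This proves the first claim.

With probability one, $\lambda$ differs from every $y_j$. A skipped step then has $\lambda<y_j$, which forces $\theta_j(\lambda)<\infty$. Its box is therefore spanned by opened boxes of finite value and previously abandoned boxes. The second claim follows by induction. ∎

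### 3.2 Bounding the Cost

Let
$$\Phi(u)=\int_0^\infty\big(k-r(F_m(u,x))\big)\,dx .$$
By (1), this is the value of the cheapest basis when the boxes bought by searcher $u$ count as $0$. The first lemma says that the purchase prices cover the difference between $\Phi(\lambda)$ and the value actually selected.

**Lemma 3.3.** *The basis selected by Algorithm 1 has value at most $\Phi(\lambda)+\sum_{j:\,y_j\ge\lambda}\theta_j(\lambda)$.*

*Proof.* Fix $x$, and consider the steps at which the rank of $F_j(\lambda,x)$ increases. Their boxes form an independent set of size $r(F_m(\lambda,x))$.

If such a step has $y_j<\lambda$, then it is executed, it is the last step of its box, and $v_{i_j}\le x$. Every other such step has $y_j\ge\lambda$ and $i_j\notin F_{j-1}(\lambda,x)$. Writing $O$ for the set of opened boxes, we get
$$k-r(\{i\in O:v_i\le x\})\le k-r(F_m(\lambda,x))+\sum_{j:\,y_j\ge\lambda}\mathbf 1\{i_j\notin F_{j-1}(\lambda,x)\}.$$
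Integrate over $x$ and apply (1). ∎

The second lemma is the core of the proof. The value of the benchmark's basis pays for $\Phi$ and, at the same time, for every purchase made at a step that the benchmark skips.

**Lemma 3.4.** *For every basis $B$ and every $u\in(0,1]$,*
$$\Phi(u)+\sum_{j\in J(B):\,y_j\ge u}\theta_j(u)\le v(B).$$

*Proof.* Fix $x$, write $F_j=F_j(u,x)$, and consider the potential
$$\Delta_j=r(F_j\cup B_j)-r(F_j).$$
We have $\Delta_0=0$ and $\Delta_m=k-r(F_m)$. By submodularity, enlarging $F$ never increases $r(F\cup B')-r(F)$ for a fixed set $B'$. There are three kinds of steps.

- *Step $j$ is the last step of a box $b\in B$.* If $v_b\le x$, then $b\in F_j$, and so $\Delta_j\le\Delta_{j-1}$. Otherwise $\Delta_j\le\Delta_{j-1}+1$.
- *Step $j$ lies in $J(B)$, with $y_j\ge u$ and $i_j\notin F_{j-1}$.* Since $B$ is independent and $i_j\notin B_{j-1}$, we have $i_j\notin B$. Hence $B_j=B_{j-1}$. Adding $i_j$ raises $r(F_{j-1})$ by one. It leaves $r(F_{j-1}\cup B_{j-1})$ unchanged, because $B_{j-1}$ spans $i_j$. So $\Delta_j=\Delta_{j-1}-1$.
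- *Any other step.* Here $B_j=B_{j-1}$, so $\Delta_j\le\Delta_{j-1}$.

Summing over the steps gives
$$k-r(F_m)+\sum_{j\in J(B):\,y_j\ge u}\mathbf 1\{i_j\notin F_{j-1}\}\le|\{b\in B:v_b>x\}|.$$
Integrating over $x$ proves the lemma. ∎

*Proof of Theorem 3.1.* Each function $\theta$ in Algorithm 1 has at most $n+1$ pieces, and each piece is found by one greedy computation. This gives the running time.

Let $d_j=\int_0^{y_j}\theta_j(u)\,du$, so that $d_j\le a_j$. Lemmas 3.2 and 3.3, and the fact that $p$ is increasing, give
$$\mathrm{Skip}(\pi,v)\le\int_0^1\Phi(u)p(u)\,du+\sum_jg_j,\qquad\text{where } g_j=a_j\Pr[\lambda>y_j]+d_j\,p(y_j).$$
The density satisfies $\Pr[\lambda>y]+p(y)=\rho$ for all $y\in[0,1]$. Hence $g_j\le\rho a_j$ for every $j$. Since $\Phi(u)\le\mathrm{MB}(v)$, this proves the upper bound in (3). The lower bound is immediate.

Now let $B$ attain $\mathrm{SSA}(\pi,v)$, and write $J=J(B)$. We sharpen the bound on $g_j$ in two cases.

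- The matroid has no loops, so $1\notin J$ and $\theta_1\equiv\infty$. Thus $y_1=0$ and $g_1=a_1$.
- For $j\in J$, the box $i_j$ is spanned by $B_{j-1}$, so $\theta_j\le\max_{b\in B}v_b<\infty$. By continuity of the integral, either $d_j=a_j$ or $y_j=1$. In both cases $g_j=\rho d_j$.

Using $p\le\rho$, we obtain
$$\mathrm{Skip}(\pi,v)\le\rho\Big(\int_0^1\Phi(u)\,du+\sum_{j\in J}d_j+\sum_{j\notin J}a_j\Big)-(\rho-1)a_1 .$$
Integrating Lemma 3.4 over $u$ gives $\int_0^1\Phi+\sum_{j\in J}d_j\le v(B)$. This proves (2). ∎

The theorem already has a consequence for the fully adaptive benchmark.

**Corollary 3.5.** *Let $v$ be drawn from any mixture of product distributions whose reservation values are all sorted by the same order $\pi$. Knowing only $\pi$, Algorithm 1 is a polynomial-time $\rho$-approximation to the optimal fully adaptive policy.*

*Proof.* For each component, the optimal policy is an SA strategy with order $\pi$. Apply (2) in each component and average. ∎

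For example, i.i.d. boxes with equal costs require no knowledge of the distribution at all.

## 4 Full Information Setting

Here the learner sees the scenario $v_t$ after round $t$. Let $\Pi$ be a family of orders, and let $\mathrm{OPT}_\Pi$ be the smallest total cost of an SA strategy whose order lies in $\Pi$.

### 4.1 Learning the Order

Define the losses
$$\ell_t(\pi)=\frac{\mathrm{Skip}(\pi,v_t)-\mathrm{MB}(v_t)}{\rho C}.$$
By (3) they lie in $[0,1]$, however large the values are. Each can be computed from $v_t$, because the run of Algorithm 1 is the same for all $\lambda$ between consecutive numbers $y_j$.

Given nonnegative estimates $\hat\ell_t$, exponential weights uses the distribution $q_t(\pi)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(\pi))$. We need its standard guarantee, which follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$. For every $\pi\in\Pi$,
$$\sum_t\langle q_t,\hat\ell_t\rangle\le\sum_t\hat\ell_t(\pi)+\frac{\ln|\Pi|}{\eta}+\frac\eta2\sum_t\langle q_t,\hat\ell_t^{\,2}\rangle. \tag{4}$$

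**Theorem 4.1.** *Let $\hat\ell_t=\ell_t$ and $\eta=2c_{\min}/(eC)$. The learner that runs Algorithm 1 on an order drawn from $q_t$ satisfies*
$$\mathbb E\sum_t\mathcal A(t)\le\rho\,\mathrm{OPT}_\Pi+\frac{3C^2\ln|\Pi|}{c_{\min}}.$$

*Proof.* Let $\pi^*$ be the order of the best strategy. By (4) and then (2),
$$\begin{aligned}\mathbb E\sum_t\mathcal A(t)&\le\sum_t\mathrm{Skip}(\pi^*,v_t)+\rho C\Big(\frac{\ln|\Pi|}\eta+\frac{\eta T}2\Big)\\&\le\rho\,\mathrm{OPT}_\Pi+\frac{\rho C\ln|\Pi|}{\eta}+T\Big(\frac{\rho C\eta}2-(\rho-1)c_{\min}\Big).\end{aligned}$$
The last term is zero because $\rho/e=\rho-1$. Finally, $e\rho/2<3$. ∎

### 4.2 A Matching Lower Bound

**Theorem 4.2.** *For every $k\ge1$ and $1\le\alpha<\rho$ there is an $n$ with the following property. For selecting $k$ out of $n$ unit-cost boxes, and for every horizon $T$, every full-information learner has average $\alpha$-regret at least $1$ on some input sequence. The benchmark may be restricted to partially-adaptive index policies with one known order.*

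*Proof.* Take an integer $H\ge2$ and the following $n=k+H$ boxes.

- There are $k-1$ boxes that always have value $0$.
- One *offer* box has value $H+z_t$ in round $t$.
- There are $H$ *lottery* boxes. In each round, each of them is independently $0$ with probability $1/H$, and $\infty$ otherwise.

To define $z_t$, start with $I_1=[0,1]$ and let $z_t$ be the midpoint of $I_t$. Let $I_{t+1}$ be the left half of $I_t$ if some lottery box is $0$ in round $t$, and the right half otherwise. Put $z^*=z_{T+1}$. Then $z_t>z^*$ if round $t$ has a zero lottery box, and $z_t<z^*$ if it does not. The sequence does not depend on the learner.

*The learner.* The number $z_t$ is determined by earlier rounds, so it says nothing about the current lottery boxes. If the learner opens $N$ of them, it finds a zero with probability at most $\mathbb E N/H$. Without one, it selects a value of at least $H$. Its expected cost in each round is therefore at least
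$$\mathbb EN+H(1-\mathbb EN/H)=H.$$

*The benchmark.* Give the lottery boxes index $H+z^*$ and all other boxes index $0$. This policy first opens the $k$ other boxes. It takes the offer if no lottery box is $0$, and otherwise searches until the first zero. It is partially adaptive.

Let $D$ be the position of the first zero among the lottery boxes, with $D=\infty$ if there is none. The policy pays at most $k+1+\min(D,H)$. Since $(1-1/H)^{H-1}\ge1/e$,
$$\mathbb E\min(D,H)=H\big(1-(1-1/H)^H\big)\le H/\rho+1 .$$

The expected average $\alpha$-regret is thus at least $H-\alpha(H/\rho+k+2)$, which exceeds $1$ for large $H$. Some fixed sequence attains at least this expectation. ∎

**Remark.** The values above have about $T$ bits. This is needed only to make the benchmark an index policy. Against general PA strategies one can take $z_t=t/T$, since the stopping rule can then read off the round.

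## 5 Bandit Setting

Now the learner sees only the boxes it opens. The term $(\rho-1)a_1$ in (2) is enough to pay for exploration at a constant rate.

> **Algorithm 2: learning with bandit feedback.** In each round $t$:
>
> - With probability $\gamma$, open all boxes, select the cheapest basis, and set $\hat\ell_t=\ell_t/\gamma$.
> - Otherwise, run Algorithm 1 on an order drawn from $q_t$, and set $\hat\ell_t=0$.

**Theorem 5.1.** *With $\gamma=c_{\min}/(4C)$ and $\eta=c_{\min}^2/(10C^2)$, Algorithm 2 satisfies*
$$\mathbb E\sum_t\mathcal A(t)\le\rho\,\mathrm{OPT}_\Pi+\frac{16\,C^3\ln|\Pi|}{c_{\min}^2}.$$

*Proof.* An exploration round costs $C+\mathrm{MB}(v_t)$. Conditioned on the past, the expected cost of round $t$ is therefore at most
$$\gamma C+\mathrm{MB}(v_t)+\rho C\langle q_t,\ell_t\rangle .$$
Under the same conditioning, $\mathbb E\,\hat\ell_t(\pi)=\ell_t(\pi)$ and $\mathbb E\,\hat\ell_t(\pi)^2\le1/\gamma$. Taking expectations in (4) and applying (2) gives
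$$\mathbb E\sum_t\mathcal A(t)\le\rho\,\mathrm{OPT}_\Pi+\frac{\rho C\ln|\Pi|}\eta+T\Big(\gamma C+\frac{\rho C\eta}{2\gamma}-(\rho-1)c_{\min}\Big). \tag{5}$$
The last bracket equals $c_{\min}\big(\frac14+\frac\rho5-(\rho-1)\big)$, which is negative. Finally, $10\rho<16$. ∎

Taking $\Pi$ to be all $n!$ orders and adding Theorem 4.2 proves Theorem 1.1.

If $c_{\min}$ is very small and $T\ge\ln|\Pi|>0$, one can instead take $\gamma=(\ln|\Pi|/T)^{1/3}$ and $\eta=\gamma^2$. Then (5) bounds the average $\rho$-regret by $4C(\ln|\Pi|/T)^{1/3}$.

### 5.1 Boxes with Several Stages

Suppose that each box has its own finite set of observable states, and that advancing it from a state has a known positive cost. A scenario assigns to each box a finite path of states and a final value. Only boxes that have finished their paths can be selected. Let $\Gamma$ be the set of all states, let $C$ bound the total cost of all paths in any scenario, and let $c_{\min}$ be the smallest cost of a step.

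An SA strategy now fixes a priority order on $\Gamma$. Among the unfinished boxes not spanned by its selection, it advances the one whose current state comes first. It selects finished boxes by an arbitrary rule. This class contains the Gittins index policies, which are optimal when the boxes are independent Markov chains [DTW03, GJSS19].

**Corollary 5.2.** *Theorems 4.1 and 5.1 hold for boxes with several stages, with $\ln|\Pi|\le|\Gamma|\ln|\Gamma|$.*

*Proof.* A priority order and a scenario define a schedule, namely the run in which no box is dropped.

Dropping boxes does not change the relative order of the remaining steps. Indeed, consider the next scheduled step of a surviving box. When it occurs in the full run, that box has the best state among all unfinished boxes, and hence among the surviving ones.

So every SA strategy follows this schedule and costs at least $\mathrm{SSA}$. Algorithm 1 can also follow it, without knowing the paths of abandoned boxes. The proofs of both theorems now apply unchanged. ∎

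## 6 Competing in Polynomial Time

In this section opening costs lie in $[1/n,1]$, finite values are at most $n$, and the learner has full information. A learner is *efficient with factor $\alpha\ge1$* if it runs in time $\mathrm{poly}(n,T)$ and has average $\alpha$-regret at most $\mathrm{poly}(n)/T^\kappa$ for a constant $\kappa>0$.

A learner is *order-based* if, in each round, it chooses an order before opening any box, follows that order, and skips only boxes spanned by opened boxes of finite value. This includes every learner that plays PA or SA strategies. By Lemma 3.2, it also includes Algorithm 2.

**Theorem 6.1.** *Fix $\delta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient order-based learner has factor $2^{\log^{1-\delta}n}$ against index policies, even for spanning trees in series-parallel graphs with values in $\{0,\infty\}$.*

For unrestricted learners we use the *noisy disjunction problem*. We are given samples from two distributions $D^+$ and $D^-$ on $\{0,1\}^d$. Some monotone disjunction is promised to be $1$ on $D^+$ and $0$ on $D^-$, except with probability $\nu$ under each. The task is to classify a fresh sample correctly with probability at least $7/8$, whichever distribution it comes from. To our knowledge, the best polynomial-time algorithms need $\nu$ below roughly $d^{-1/3}$ [ABS10].

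**Theorem 6.2.** *Suppose that some efficient learner has factor $n^{o(1)}$ against SA strategies for spanning trees in series-parallel graphs. Then for every $\delta>0$, the noisy disjunction problem with $\nu=d^{-\delta}$ can be solved in polynomial time.*

Both proofs are in Appendix B.

## A Proofs from Section 2

*Proof of Proposition 2.1.* There are $k$ parts, and one box must be selected from each. Every value is $0$ or $k^2$. Each part has one box that is $0$ with probability $1-1/k$, and $k^2$ lottery boxes that are each $0$ with probability $1/k$.

The SA strategy treats the parts in turn. It opens the first box, and then lottery boxes, until it sees a zero or exhausts the part. Its expected cost per part is at most
$$1+\tfrac1k\big(k+k^2(1-1/k)^{k^2}\big)\le2+ke^{-k}\le3 .$$

Now fix any order and consider its first $\lfloor k^2/8\rfloor$ boxes. At least $k/2$ parts have at most $k/4$ lottery boxes in this prefix. Each such part, independently, has no zero in the prefix with probability at least $\frac1k\cdot\frac34$. So with probability at least $1-e^{-3/8}$, some part has no zero in the prefix.

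On this event a PA strategy either opens more than $k^2/8$ boxes or selects a value $k^2$. Its expected cost is at least $(1-e^{-3/8})k^2/8\ge k^2/26$. ∎

## B Proofs from Section 6

### B.1 A Common Construction

Given a set $U$ of *items*, take the graph on $U\cup\{s,s'\}$ with three edges for each item $w$:

- a *probe* $ws'$ of opening cost $1$;
- two *helpers*, $sw$ and $ws'$.

The helpers have equal opening costs that sum to $1$. The graph is series-parallel.

In a scenario, each item is *asleep*, *good* or *bad*. A sleeping item has value $0$ on its helper $ws'$. A good or bad item has value $0$ on its helper $sw$, and a good item also has value $0$ on its probe. All other values are $\infty$.

The zero helpers form a spanning forest with two trees, which separates $s$ from $s'$. Among the probes, it spans exactly those of sleeping items. Any good probe completes it to a spanning tree of value $0$.

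### B.2 Proof of Theorem 6.1

Consider a monotone formula of size $N$ that is an AND of clauses, where each clause is an OR of terms and each term is an AND of variables. Let $\mathrm{opt}\ge1$ be the least number of true variables in a satisfying assignment. For every fixed $\delta'>0$, approximating $\mathrm{opt}$ within $2^{\log^{1-\delta'}N}$ is NP-hard [DS04].

**The instance.** Create a *group* for each variable, a group for each term, and one more group $\bot$. A *test* is a pair $(\mathcal G,h)$ of a nonempty set of groups and another group. A linear order on the groups *violates* the test if $h$ precedes every group in $\mathcal G$. The tests are:

- $(\{\text{terms of the clause}\},\bot)$ for each clause, with weight $N$;
- $(\{x\},\tau)$ for each term $\tau$ and each variable $x$ in it, with weight $N$;
- $(\{\bot\},x)$ for each variable $x$, with weight $1$.

Let $W=O(N^2)$ be the total weight, and put $W$ items in each group. Then $n=O(N^3)$.

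To generate a scenario, draw a test $(\mathcal G,h)$ in proportion to its weight. Make all items of $h$ bad, and make one uniformly random item from each group of $\mathcal G$ good. All other items are asleep.

An order $\pi$ of the boxes induces a random order on the groups: choose one probe uniformly from each group, and compare the chosen probes in $\pi$. Let $\mathrm{val}(\pi)$ be the expected weight of the tests that this order violates.

Given a test, the expected number of bad probes before the first good probe is $W$ times the probability that the test is violated. Averaging over tests, this expected number is exactly $\mathrm{val}(\pi)$.

**A cheap index policy.** Take an optimal assignment. Put the helpers first, and then the probes group by group, in this order: true variables, satisfied terms, $\bot$, other variables, other terms. The only violated tests are the weight-one tests of the true variables.

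With positive indices that increase along this order, the index policy selects zeros as soon as it sees them. It pays for the helpers, the bad probes before the first good probe, and that good probe. Its expected cost is at most $\mathrm{opt}+2$.

**Decoding an order.** A set of finite-valued edges spans a bad probe only if it contains a good probe. So an order-based learner that uses $\pi$ has expected cost at least $\mathrm{val}(\pi)$.

Sample the induced order on the groups. If it violates a test of weight $N$, set all variables to true. Otherwise set exactly the variables before $\bot$ to true. In the second case each clause has a term before $\bot$, and all variables of that term precede it, so the formula is satisfied. In both cases the number of true variables is at most the violated weight. We obtain a satisfying assignment of expected size at most $\mathrm{val}(\pi)$.

**The reduction.** Run a learner with factor $\alpha$ on $T=\mathrm{poly}(N)$ independent scenarios, where $T$ is large enough that the average $\alpha$-regret is at most $1$. Decode the order used in a uniformly random round. That order is independent of the round's scenario, so the assignment has expected size at most
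$$\alpha(\mathrm{opt}+2)+1\le4\alpha\,\mathrm{opt}.$$
By Markov's inequality, it is an $8\alpha$-approximation with probability at least $1/2$. For $\alpha=2^{\log^{1-\delta}n}$ and large $N$, we have $8\alpha\le2^{\log^{1-\delta/2}N}$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### B.3 Proof of Theorem 6.2

Let $W=\lfloor d^{\delta/2}\rfloor$ and $U=[W]\times[d]$. We call $\{j\}\times[d]$ *slot $j$*. Add to the construction one more helper $ss'$, which always has value $W$, and keep the total cost of the helpers at $1$. Then $n=3Wd+1$.

To generate a scenario, choose a slot $j^*$ uniformly. Draw $x_{j^*}\sim D^+$, and independently draw $x_j\sim D^-$ for all $j\ne j^*$. Item $(j,f)$ is asleep if $x_j(f)=0$. Otherwise it is good if $j=j^*$ and bad if not.

**A cheap SA strategy.** Let $K$ be the set of variables of the promised disjunction. Put the helpers first, then the probes $(j,f)$ with $f\in K$, and then the remaining probes.

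The strategy selects the zero helpers and opens the first unspanned probe, if there is one. It selects that probe if it is good, and selects $ss'$ otherwise. The probe is good whenever the disjunction is correct on all $W$ samples. The expected cost is therefore at most $2+W\cdot W\nu\le3$.

So for a suitable $T=\mathrm{poly}(d)$, the learner's expected cost in a uniformly random round is at most $3\alpha+1$. Since $\alpha=n^{o(1)}$, this is at most $W/64$ for large $d$. With probability at least $7/8$, the cost in that round is then at most $W/8$. In that event the learner does not select $ss'$, so a good probe is among the first $\lfloor W/8\rfloor$ probes it opens.

**The classifier.** Given a sample $x$, proceed as follows.

1. Choose $t\in[T]$ uniformly, and run the learner on $t-1$ generated scenarios.
2. Place $x$ in a uniformly random slot $j$, and fill the other slots from $D^-$.
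3. Run round $t$ with the resulting helper values, answering $\infty$ for every probe.
4. Output "$+$" if one of the first $\lfloor W/8\rfloor$ opened probes lies in slot $j$, and "$-$" otherwise.

If $x\sim D^+$, this run agrees with a genuine round until the first good probe is opened. The output is therefore "$+$" with probability at least $7/8$.

If $x\sim D^-$, the slot $j$ is independent of everything the learner sees. The output is therefore "$+$" with probability at most $1/8$. ∎
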